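# TEPHRA: Covering the connected subgraphs of a de Bruijn graph without enumerating them

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bacterial genome-wide association study, a polymorphic gene can be tested through the connected subgraph that it forms in the de Bruijn graph. The existing approach enumerates all testable closed connected subgraphs, and does not finish on large graphs. Many of these subgraphs have almost the same carriers, so the effective number of tests $K$, measured by permutation, can be exponentially smaller than their number. We show that the cost of an approximate search can be made to depend on $K$ instead.

In any graph with $p$ nodes, every connected subgraph has a fingerprint of $O(w^2\log^2p/\varepsilon^2)$ nodes, where $w\ge1$ bounds a local Rademacher average. From this fingerprint, a near-linear-time compaction produces a connected subgraph that contains the original one and has at most $1+\varepsilon$ times as many carriers. Suppose that the number of populations is bounded, that their case fractions are bounded away from 0 and 1, and that a bound $\bar K\ge K$ is given. For $n$ samples and fixed $\varepsilon$, all connected subgraphs can then be approximated deterministically in time $\mathrm{poly}(n)\,(2\bar K)^{O(\log^3p)}$. Time polynomial in $\bar K$, $p$ and $n$ is impossible, unless 3-SAT with $m$ clauses has a randomized $\exp(m^c)$-time algorithm for some $c<1$. The results are asymptotic, and no experiments are reported.

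## 1 Introduction

Bacterial genome-wide association studies (GWAS) commonly describe each genome by its $k$-mers. A gene that exists in several versions spreads its association with a trait over many $k$-mers, each of which may be too rare to be detected. These $k$-mers tend to be connected in the de Bruijn graph (DBG) [Jaillard et al., 2018]. Roux de Bézieux et al. [2021] therefore proposed to test, for every closed connected subgraph (CCS), whether carrying at least one of its nodes is associated with the trait.

Their method, `CALDERA`, follows Sese et al. [2014] in pruning the enumeration with the testability criterion of Tarone [1990]. It still visits every testable CCS. On a *Pseudomonas* graph with 2.3 million nodes, the search had to be truncated, and its first six stages used 200 Gb of memory. Faster enumeration, such as the polynomial-delay algorithm of Haraguchi and Nagamochi [2020], cannot help when the output itself is too large. Roux de Bézieux et al. [2021] conclude by calling for a compaction of the graph into fewer nodes with more carriers.

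The number of testable CCSs can greatly overstate the statistical size of the problem. A subgraph with $t$ optional neighbors, each adding one carrier, gives $2^t$ nearly identical tests. Permutation procedures [Westfall and Young, 1993] charge only for an *effective* number of tests. We ask whether the computation can also be charged at this rate. For an approximate search, we show that it can up to a quasi-polynomial, and give evidence that a polynomial is out of reach.

**Contributions.**

- We give a compaction procedure, `TEPHRA`, that approximates any connected subgraph from a fingerprint. The fingerprint size depends only on a local Rademacher average, the accuracy and $\log p$ (Theorem 1). Nothing is assumed about the graph or the number of nodes in the subgraph.
- For boundedly many populations with case fractions bounded away from 0 and 1, we approximate all CCSs in time quasi-polynomial in $p$ and in a given bound on the effective number of tests (Theorem 2). Lemma 3 bounds the resulting loss of power for independent phenotypes.
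- We show that a polynomial running time would solve 3-SAT with $m$ clauses in randomized time $\exp(m^c)$ for some $c<1$ (Theorem 3). This holds for DBGs, and even if the algorithm sees a phenotype well above the detection threshold.

**Notation and goal for `TEPHRA`.** There are $n$ samples. Sample $i$ has a phenotype $y_i\in\{0,1\}$ and belongs to one of $J$ populations, each of size at least two. The graph $\mathcal G=(\mathcal V,E)$ is undirected and connected, with $p\ge2$ nodes. Node $v$ is carried by a nonempty set $\mathcal I(v)\subseteq[n]$ of samples.

We identify a subgraph $S$ with its node set, and call $\mathcal I(S)=\bigcup_{v\in S}\mathcal I(v)$ its *pattern*. A connected $S$ is *closed* if no neighbor can be added without changing its pattern. Adding such neighbors for as long as possible gives the closure $cl(S)$. The set of CCSs is $\mathcal C$. We write $\log$ for the logarithm in base two.

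**Definition 1.** *An $\varepsilon$-cover of a connected subgraph $S$ is a connected subgraph $T\supseteq S$ with $|\mathcal I(T)|\le(1+\varepsilon)|\mathcal I(S)|$.*

A cover contains every $k$-mer of $S$. For any phenotype, its association tables arise from those of $S$ by moving at most $\varepsilon|\mathcal I(S)|$ samples. Our goal is a short list of CCSs, computed without the phenotype, that contains an $\varepsilon$-cover of every connected subgraph.

## 2 Background on the effective number of tests

### 2.1 Using permutations to calibrate the CMH test

Let population $j$ have $n_j$ samples, with $n_{1,j}$ cases and $n_{2,j}$ controls. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that subtracts the mean within each population. For a set $A\subseteq[n]$ with $x_j$ samples in population $j$, put

$$U(A)=\langle \Pi y,\mathbf 1_A\rangle,\qquad V(A)=\sum_{j=1}^J\frac{n_{1,j}n_{2,j}}{n_j^2}\cdot\frac{x_j(n_j-x_j)}{n_j-1},\qquad Z(A)=\frac{U(A)}{\sqrt{V(A)}}.$$

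If $V(A)=0$, then $U(A)=0$ and we set $Z(A)=0$. The Cochran-Mantel-Haenszel (CMH) statistic is $Z^2$. We write $U(S)$ for $U(\mathcal I(S))$, and likewise for $V$ and $Z$. Adding one sample to $A$ increases $V(A)$ by at most $1/4$.

For $\mathcal L\subseteq\mathcal C$, let $z(\mathcal L)$ be the smallest $z$ such that

$$\mathbb P\Big(\max_{S\in\mathcal L}|Z(S)|>z\Big)\le\alpha$$

when the phenotypes are permuted uniformly within populations. The Westfall-Young procedure on $\mathcal L$ rejects $S$ when $|Z(S)|>z(\mathcal L)$. Clearly $z(\mathcal L)\le z(\mathcal C)$.

We define the *effective number of tests* as

$$K=\exp\big(z(\mathcal C)^2/2\big).$$

The number of tests for which Bonferroni's correction gives the same Gaussian critical value is of order $\alpha(1+z(\mathcal C))K$. Such effective numbers were used in subgraph mining by Sugiyama et al. [2015].

The gap between $K$ and the number of testable CCSs can be very large. Take one population with $n/2$ cases, and a star whose center has $n/2$ carriers. Give each of its $t=\lfloor\sqrt n\rfloor$ leaves one further carrier of its own. The $2^t$ CCSs containing the center have minimal p-values $e^{-\Omega(n)}$, so all are testable for large $n$. However, each has $V=\Theta(n)$ and a value of $U$ within $t/2$ of that of the center, and each leaf has $|Z|=1$. By Chebyshev's inequality, $K=O(1)$ for fixed $\alpha$.

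### 2.2 Using nets to shorten a scan

Permutation mining [Llinares-López et al., 2015] and methods based on Rademacher averages or resampling [Pellegrina et al., 2020, Pellegrina and Vandin, 2024] exploit such correlations to improve the significance threshold. They still compute maxima over the whole family by a pruned search.

Scanning a net of the family is a standard alternative [Arias-Castro et al., 2011], and Sudakov's minoration explains why small nets exist when the null maximum is small [Ledoux and Talagrand, 1991]. The difficulty here is to construct one for a family that is given only implicitly. The closure algorithm of learning theory [Helmbold et al., 1990] gives constructions whose cost is exponential in the VC dimension. That dimension is $\lfloor\sqrt n\rfloor$ in the example above.

## 3 Covering all CCSs with `TEPHRA`

We first prove a guarantee for each subgraph separately, and then relate it to $K$. Proofs are in Supplementary S-1.

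### 3.1 A local measure of overfitting

Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and write $\xi(A)=\sum_{i\in A}\xi_i$.

**Definition 2.** *The width of a connected subgraph $S$ with $x=|\mathcal I(S)|$ is*

$$w(S)=\frac1{\sqrt x}\,\mathbb E\max_T\ \xi\big(\mathcal I(T)\setminus\mathcal I(S)\big),$$

*where $T$ ranges over the connected supersets of $S$ with $|\mathcal I(T)|\le2x$.*

This is a local Rademacher average in the spirit of Bartlett et al. [2005]. It measures how much pure noise can be fitted by growing $S$. The following inequality turns a bound on this noise into a bound on how much small additions can enlarge a pattern.

**Lemma 1.** *Let $E_1,\dots,E_t\subseteq[n]$ have at most $h$ elements each, and let*

$$\rho=\mathbb E\max_{R\subseteq[t]}\xi\Big(\bigcup_{j\in R}E_j\Big).$$

*Then $|E_1\cup\dots\cup E_t|\le18\rho\sqrt h$.*

### 3.2 Compacting the graph from a fingerprint

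A natural first attempt is to choose nodes of $S$ greedily until every node of $S$ has at most $g$ carriers outside the union $A$ of their patterns. This takes at most $|\mathcal I(S)|/g$ choices. One would then delete all nodes with more than $g$ carriers outside $A$, and keep the component containing $S$.

This fails because small additions accumulate along paths. Consider a path in which each node has one carrier of its own. Nothing is deleted when $g\ge1$, although every interval has width $O(1)$.

Algorithm 1 therefore alternates deletion with contraction. It maintains disjoint connected node sets, called *blocks*. Two blocks are adjacent if an edge of $\mathcal G$ joins them. Each round merges only nearby blocks, so Lemma 1 limits what is added to $S$. A slow accumulation eventually produces a block with many new carriers, which is then deleted.

Let $L=\lceil\log p\rceil$. A *fingerprint* is a subset of $\mathcal V\times[L]$.

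**Algorithm 1** Compaction

```
procedure COMPACT(G, g, F)
    blocks ← all single nodes;  A ← ∅
    for ℓ = 1, …, L do
        add to A the pattern of each block containing a node v with (v, ℓ) ∈ F
        delete each block with more than g carriers outside A
        partition the non-isolated blocks into stars of at least two blocks
        merge each star into one block
    return blocks
```

To find the stars, scan the edges between blocks in a fixed order, and discard an edge whenever both of its ends have another remaining edge. The procedure is deterministic and takes time $O((|E|+pn)\log p)$.

The contraction is in the style of Borůvka [1926]. Describing a set by a few greedily chosen elements that determine a container is the idea of Kleitman and Winston [1982].

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $w\ge1$. Let $S$ be a connected subgraph with $w(S)\le w$, and put*

$$g=\frac{\varepsilon^2|\mathcal I(S)|}{648\,w^2L^2}.$$

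*There is a fingerprint $F\subseteq S\times[L]$ with $|F|\le972\,w^2L^2/\varepsilon^2$ such that one of the blocks returned by* `COMPACT`$(\mathcal G,g,F)$ *is an $\varepsilon$-cover of $S$.*

Algorithm 2 tries all fingerprints.

**Algorithm 2** List of covers

```
procedure TEPHRA(G, w, ε)
    for x = 1, …, n do
        for each fingerprint F with |F| ≤ 972 w²L²/ε² do
            output cl(B) for each block B of COMPACT(G, ε²x/(648 w²L²), F)
```

There are at most $(pL+1)^f$ fingerprints of size at most $f$, which gives the following.

**Corollary 1.** *For $w\ge1$ and $0<\varepsilon\le1/2$, Algorithm 2 outputs a list of CCSs containing an $\varepsilon$-cover of every connected subgraph of width at most $w$. Its running time, and hence the length of the list, is at most*

$$\mathrm{poly}(n)\exp\big(O(w^2\log^3p/\varepsilon^2)\big).$$

The guarantee is local. It holds for a subgraph of small width however many CCSs the rest of the graph contains.

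The factor $w^2$ in the exponent is needed. Take a star with $4t$ leaves in which every node has one carrier of its own. The center together with any $t$ leaves has width at most $w=\sqrt{t+1}$. A $1/2$-cover of such a subgraph has at most $2t$ leaves. Any list of covers therefore has at least $\binom{4t}t/\binom{2t}t\ge2^{w^2-1}$ members.

### 3.3 Bounding the width by the effective number of tests

**Lemma 2.** *Let $\alpha\le1/2$, and suppose that every population has a case fraction in $[\theta,1-\theta]$, with $\theta>0$. Then every connected subgraph $S$ satisfies*

$$w(S)\le\sqrt2\left(\frac{z(\mathcal C)+2}{\theta}+\sqrt J\right).$$

Related comparisons between permutation and Rademacher averages appear in Tolstikhin et al. [2015]. Substituting Lemma 2 and $z(\mathcal C)=\sqrt{2\ln K}$ into Corollary 1 gives the global result.

**Theorem 2.** *Under the assumptions of Lemma 2, let $0<\varepsilon\le1/2$ and a number $\bar K\ge K$ be given. A list of CCSs containing an $\varepsilon$-cover of every connected subgraph can be computed deterministically in time*

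$$\mathrm{poly}(n)\exp\left(O\left(\Big(\frac{1+\ln\bar K}{\theta^2}+J\Big)\frac{\log^3p}{\varepsilon^2}\right)\right).$$

*For fixed $\theta$, $J$ and $\varepsilon$, this is $\mathrm{poly}(n)\,(2\bar K)^{O(\log^3p)}$.*

### 3.4 Testing the list

With $w$ and $\varepsilon$ fixed in advance, the list $\mathcal L$ is a function of the genotypes alone, just as $\mathcal C$ is. The permutation procedure on $\mathcal L$ thus has level $\alpha$ under the complete null. Any stronger error guarantee that holds for families chosen without the phenotype also carries over. It remains to compare power.

**Lemma 3.** *Let the $y_i$ be independent, with means that differ by at most $\beta$ within each population. Let $\mathcal L\subseteq\mathcal C$ be fixed, let $T\in\mathcal L$ be an $\varepsilon$-cover of $S$, and put $x=|\mathcal I(S)|$. For $0<\delta<1$, outside an event of probability at most $\delta$, the procedure on $\mathcal L$ rejects $T$ whenever*

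$$|U(S)|>z(\mathcal C)\sqrt{V(S)+\varepsilon x/4}+\beta\varepsilon x+\sqrt{\tfrac12\varepsilon x\ln(2/\delta)}.$$

With $\varepsilon=0$, this is exactly the rejection rule of the exhaustive procedure. To see the size of the corrections, suppose that the risk is a population baseline plus $\beta$ for carriers of $S$. Suppose also that at most half of each population carries $S$, and that the case fractions lie in $[\theta,1-\theta]$. Then $V(S)\ge\theta x/4$ and $\mathbb EU(S)\ge\beta x/2$. The three corrections are therefore at most:

- a factor $1+\varepsilon/(2\theta)$ on the critical value;
- a fraction $2\varepsilon$ of the expected signal;
- an additive $\sqrt{2\varepsilon\ln(2/\delta)/\theta}$ on the scale of $Z$.

The lemma also holds when both critical values are computed from the same sample of permutations.

## 4 A barrier to polynomial running time

Theorem 2 leaves open whether a polynomial bound is possible. The next result gives evidence that it is not, even for an algorithm that uses the phenotype and needs to find only one subgraph.

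**Theorem 3.** *Fix $0<\alpha\le1/2$ and $1<\gamma<4/3$. Consider inputs made of a DBG with $p$ nodes, built from the contigs of $n$ samples in one population, a number $\Gamma$, and a phenotype, such that:*

1. *$\ln(pn)\le\Gamma$, and $\ln K\le\Gamma$ for every case fraction in $[1/3,2/3]$;*
2. *for an unknown CCS $S$ with $n/4\le|\mathcal I(S)|\le n/2$, the $y_i$ are independent with $\mathbb P(y_i=1)=\frac12+\beta\,\mathbf 1[i\in\mathcal I(S)]$, where $\beta^2n=\Gamma^\gamma$.*

*Suppose that a randomized algorithm runs in time $\exp(O(\Gamma^\gamma))$ on such inputs and, with probability at least $1/2$, returns a list containing a connected $T$ with*

$$|\mathcal I(T)\,\triangle\,\mathcal I(S)|\le|\mathcal I(S)|/100.$$

*Then 3-SAT with $m$ clauses can be solved in randomized time $\exp(m^{3\gamma/4+o(1)})$.*

On these inputs, $Z(S)$ is typically of order $\Gamma^{\gamma/2}$, whereas the critical value is $O(\Gamma^{1/2})$. Theorem 2 solves the problem in time $\exp(O(\Gamma^4))$ without reading the phenotype. Unless 3-SAT has a randomized $\exp(m^c)$-time algorithm for some $c<1$, the optimal exponent of $\Gamma$ thus lies between $4/3$ and $4$.

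We do not assume the exponential time hypothesis, which recent preprints claim to refute (see the account in Chen et al. [2026]). A running time of $2^{o(m)}$ does not by itself contradict our assumption.

The proof hides a satisfying assignment in each of many levels of samples. Reaching a wrong value on one level forces a connected subgraph to contain almost all samples on every lower level. Essentially only one level is then free to fit noise, which keeps $K$ small. The construction is related to the minimum label path problem [Hassin et al., 2007]. It uses the isolation argument of Valiant and Vazirani [1986] and the recursion of Savitch [1970].

## 5 Discussion

For an approximate search, the number of testable subgraphs is not the real obstacle. Under the assumptions of Theorem 2, the effective number of tests governs the computation up to a quasi-polynomial, on every graph. The method is a compaction of the kind suggested by Roux de Bézieux et al. [2021], repeated over many fingerprints.

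The results have several limits. They give covers, not the exact list of significant CCSs. The algorithm takes a bound on $K$, or on the width, as input and does not verify it. The accuracy is relative to the number of carriers, so a pattern containing almost all samples needs a correspondingly small $\varepsilon$. The constants are far too large to improve on enumeration for a few hundred genomes.

Closing the gap between the exponents $4/3$ and $4$ is open. So is the question of whether all subgraphs of bounded width can be covered in polynomial time.

## S-1 Proofs

### S-1.1 Lemma 1: small sets with a large union fit noise

Write $E_R=\bigcup_{j\in R}E_j$. We use induction on the number of halvings needed to bring $h$ below 1. If $h<1$, all sets are empty and there is nothing to prove.

Otherwise, choose $R$ maximizing $|E_R|-\frac h2|R|$. Comparing $R$ with the sets obtained by removing or adding one index gives two facts:

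- for $j\in R$, the private part $P_j=E_j\setminus E_{R\setminus\{j\}}$ has at least $h/2$ elements;
- for every $j$, the remainder $E'_j=E_j\setminus E_R$ has at most $h/2$ elements.

Let $P=\bigcup_{j\in R}P_j$ and $R^+=\{j\in R:\xi(P_j)>0\}$. Then

$$\xi(E_{R^+})=\sum_{j\in R}\xi(P_j)_++\xi(E_{R^+}\setminus P).$$

The last term has mean zero, because $R^+$ depends only on the signs in $P$.

We have $\mathbb E\xi(P_j)^2=|P_j|$ and $\mathbb E\xi(P_j)^4\le3|P_j|^2$. Hölder's inequality then gives $\mathbb E|\xi(P_j)|\ge\sqrt{|P_j|/3}$, so $\mathbb E\xi(P_j)_+\ge\frac12\sqrt{h/6}\ge\sqrt h/5$. Hence $\rho\ge|R|\sqrt h/5$, and

$$|E_R|\le h|R|\le5\rho\sqrt h.$$

For every $R'$, we have $\xi(E_{R\cup R'})=\xi(E_R)+\xi(E'_{R'})$, and $\xi(E_R)$ has mean zero. The expected maximum for the remainders is therefore at most $\rho$. By induction, their union has at most $18\rho\sqrt{h/2}$ elements. The lemma follows from $5+18/\sqrt2<18$. ∎

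### S-1.2 Theorem 1: existence of a short fingerprint

Put $x=|\mathcal I(S)|$, $h=2g$ and $\Delta=\varepsilon x/L$. The choice of $g$ gives

$$18w\sqrt{xh}=\Delta,\qquad h\le\varepsilon x.$$

We construct $F$ round by round. Let $T_0=S$, and let $T_\ell$ be the union of the blocks meeting $S$ after round $\ell$. We maintain

$$S\subseteq T_\ell,\qquad A\subseteq\mathcal I(T_\ell),\qquad|\mathcal I(T_\ell)|\le x+\ell\Delta.\tag{1}$$

Since $S$ and all blocks are connected, so is $T_\ell$.

**Choosing the fingerprint.** Assume (1) after round $\ell-1$. As long as some block meeting $S$ has more than $g$ carriers outside $A$, choose a node $v\in S$ in that block, put $(v,\ell)$ in $F$, and add the block's pattern to $A$.

Afterwards we still have $A\subseteq\mathcal I(T_{\ell-1})$, and no block meeting $S$ is deleted. Every surviving block has at most $g$ carriers outside $\mathcal I(T_{\ell-1})$. In particular $T_{\ell-1}\subseteq T_\ell$, which gives the first two parts of (1).

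**Bounding the growth.** For each block $B$ in a star that meets $S$, let $Q_B$ be the union of $B$ and the center of that star. The center either meets $S$ or is adjacent to a block that does. Hence $T_{\ell-1}\cup Q_B$ is connected.

The sets $E_B=\mathcal I(Q_B)\setminus\mathcal I(T_{\ell-1})$ have at most $h$ elements each. Their union is $\mathcal I(T_\ell)\setminus\mathcal I(T_{\ell-1})$.

Suppose that this union has more than $\Delta$ elements. Choose an inclusion-minimal subfamily whose union has more than $\Delta$ elements. That union has at most $\Delta+h$ elements. Adding any selection of the corresponding $Q_B$ to $T_{\ell-1}$ therefore gives a connected superset of $S$ with at most

$$x+\ell\Delta+h\le(1+2\varepsilon)x\le2x$$

carriers. All these supersets occur in Definition 2.

Since $\xi(\mathcal I(T_{\ell-1})\setminus\mathcal I(S))$ has mean zero, the subfamily has $\rho\le w\sqrt x$. Lemma 1 bounds its union by $18w\sqrt{xh}=\Delta$, a contradiction. This proves (1).

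**Termination.** Isolated blocks stay isolated, and each round at least halves the number of non-isolated blocks. After $L$ rounds this number is at most $p/2^L\le1$, and hence is zero. The connected set $T_L$ is therefore a single block. By (1), it is an $\varepsilon$-cover of $S$.

Each element of $F$ added more than $g$ samples to $A$, and $A$ never shrinks. Thus

$$|F|\le\frac{(1+\varepsilon)x}g\le\frac{972\,w^2L^2}{\varepsilon^2}.\qquad∎$$

### S-1.3 Lemma 2: from independent signs to permutations

Let $x=|\mathcal I(S)|$, and let $\mathcal F$ be the set of patterns $\mathcal I(T)$ in Definition 2. Each is the pattern of a CCS and has at most $2x$ elements. Define

$$f(u)=\max_{A\in\mathcal F}\langle\Pi u,\mathbf 1_A\rangle.$$

This function is convex and positively homogeneous. Since $\mathbb E\xi(\mathcal I(S))=0$ and $\mathbb E\|\xi-\Pi\xi\|^2=J$, the Cauchy-Schwarz inequality gives

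$$\sqrt x\,w(S)=\mathbb E\max_{A\in\mathcal F}\xi(A)\le\mathbb Ef(\xi)+\sqrt{2xJ}.\tag{2}$$

**Coupling.** Put $b=(\xi+\mathbf 1)/2$. We build a vector $Y$ from $b$, independently in each population $j$. Suppose that $b$ has $r$ ones there.

- If $r\ge n_{1,j}$, change a uniform set of $r-n_{1,j}$ ones to zeros, and put $\eta=n_{1,j}/r$.
- Otherwise, change a uniform set of $n_{1,j}-r$ zeros to ones, and put $\eta=n_{2,j}/(n_j-r)$.

In both cases $\eta\ge\theta$, and the centered result has conditional mean $\eta\,\Pi b$ on this population. With probability $1-\theta/\eta$, we then permute the population uniformly.

The final vector satisfies $\mathbb E[\Pi Y\mid b]=\theta\,\Pi b=\frac\theta2\Pi\xi$. By symmetry, $Y$ has the permutation distribution of Section 2.1. Jensen's inequality gives

$$\mathbb Ef(\xi)\le\frac2\theta\,\mathbb Ef(Y).\tag{3}$$

**Concentration.** We use the spectral gap of random transpositions [Diaconis and Shahshahani, 1981]: for a uniform permutation $\sigma$ of $N$ elements and any function $\psi$,

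$$\operatorname{Var}\psi(\sigma)\le\frac1{2N}\sum_{i<i'}\mathbb E\big(\psi(\sigma)-\psi(\sigma\circ(i\,i'))\big)^2=\frac1N\sum_{i<i'}\mathbb E\big(\psi(\sigma)-\psi(\sigma\circ(i\,i'))\big)_+^2.$$

Let $A$ attain $f(Y)$. Swapping two samples in one population lowers $f$ by at most 1, and can lower it only if exactly one of them lies in $A$. Population $j$ has $x_j(n_j-x_j)$ such pairs. Variance tensorizes over the independent populations, so

$$\operatorname{Var}f(Y)\le\mathbb E\sum_j\frac{x_j(n_j-x_j)}{n_j}\le2x.$$

Every $A\in\mathcal F$ has $V(A)\le|A|/4\le x/2$. Hence $f(Y)\le z(\mathcal C)\sqrt{x/2}$ with probability at least $1-\alpha\ge1/2$. A mean lies within one standard deviation of any median, so

$$\mathbb Ef(Y)\le\sqrt{2x}\,\big(z(\mathcal C)/2+1\big).$$

Combining this with (2) and (3) proves the lemma. ∎

### S-1.4 Lemma 3: power of a cover

Let $A=\mathcal I(T)\setminus\mathcal I(S)$, so that $|A|\le\varepsilon x$. The difference

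$$U(T)-U(S)=\langle y,\Pi\mathbf 1_A\rangle$$

has mean at most $\beta|A|$ in absolute value. Also $\|\Pi\mathbf 1_A\|^2\le|A|$. By Hoeffding's inequality, the difference is within $\sqrt{\frac12\varepsilon x\ln(2/\delta)}$ of its mean with probability at least $1-\delta$.

On this event, the stated condition implies

$$|U(T)|>z(\mathcal C)\sqrt{V(S)+\varepsilon x/4}\ge z(\mathcal L)\sqrt{V(T)}.$$

In particular $U(T)\ne0$, so $V(T)>0$ and $T$ is rejected. ∎

### S-1.5 Theorem 3: the reduction

#### S-1.5.1 A system with one solution

The standard reduction to exactly-one-in-three satisfiability [Schaefer, 1978] turns $m$ clauses into $O(m)$ constraints on $O(m)$ variables. Three bits contain exactly one 1 if and only if their sum is 1 modulo 3. We thus obtain a linear system over $\mathbb F_3$, to be solved in $\{0,1\}$. Pad it with variables forced to zero so that it has $N^2$ variables, where $N=\Theta(\sqrt m)$ is a sufficiently large power of four.

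Choose $d$ uniformly in $[N^2+1]$ and add $d$ uniformly random affine equations. Suppose that there were $\Sigma\ge1$ binary solutions. For one value of $d$, the number $\pi=\Sigma/3^d$ lies in $(1/6,1/2]$. By pairwise independence, exactly one solution then survives with probability at least $\pi-\pi^2\ge5/36$.

Hence, with probability $\Omega(N^{-2})$, a satisfiable formula gives a system $Qa=c$ with a unique binary solution $a^*$. We assume this until S-1.5.7.

Split an assignment into $N$ words $a_1,\dots,a_N\in\{0,1\}^N$. A *label* is a pair consisting of a position $t\in[N]$ and a word. The assignment $a$ *uses* the labels $(t,a_t)$. The $N$ labels used by $a^*$ are *true*, and all others are *false*. Set

$$D=\sqrt N,\qquad M=N^4,\qquad s=\lceil\ln M\rceil,\qquad q=3sN^2.$$

There are fewer than $4^N$ labels, and at most $2^{2sN^2}$ sets of at most $sN$ labels.

#### S-1.5.2 Formulas that penalize false labels

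We view a set of labels as a truth assignment to variables indexed by the labels.

**Lemma 4.** *In time $2^{O(N\log^2N)}$ one can construct monotone formulas $\Phi_\nu$ without constants, for each label $\nu$ and for $\nu=*$, such that with probability $1-o(1)$:*

*(a) if $\nu$ is true or $\nu=*$, the set of true labels satisfies $\Phi_\nu$;*

*(b) every set satisfying $\Phi_\nu$ contains a label at each position;*

*(c) if $\nu$ is false, every set satisfying $\Phi_\nu$ has more than $sN$ labels.*

**Proof.** Write $Qa=\sum_tQ_ta_t$. Let $\kappa=\lceil N\log_3s\rceil+1$, and let $H$ be a uniformly random linear map into $\mathbb F_3^\kappa$. A label is *allowed* unless it has the same position as $\nu$ and differs from $\nu$. For $\nu=*$, all labels are allowed.

For $\sigma\in\mathbb F_3^\kappa$, let $\Psi(\{t\},\sigma)$ be the disjunction of the allowed labels $(t,a_t)$ with $HQ_ta_t=\sigma$. For a dyadic interval $P$ of positions with halves $P_1$ and $P_2$, let

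$$\Psi(P,\sigma)=\bigvee_{\sigma'\in\mathbb F_3^\kappa}\Psi(P_1,\sigma')\wedge\Psi(P_2,\sigma-\sigma').$$

A set $\Lambda$ satisfies $\Psi([N],Hc)$ exactly when some assignment $a$, using only allowed labels of $\Lambda$, has $H(Qa-c)=0$. This formula has size $O\big((2\cdot3^\kappa)^{\log N}2^N\big)=2^{O(N\log^2N)}$.

Take the conjunction of these formulas over $q$ independent maps $H$. Let $\Phi_\nu$ be its disjunction with the conjunction of all labels, and simplify away empty disjunctions. Properties (a) and (b) are immediate.

For (c), fix a false $\nu$ and a set $\Lambda$ of at most $sN$ labels. This set does not contain all labels. By the inequality of arithmetic and geometric means, it supports at most $s^N$ assignments. Those using only allowed labels use $\nu$, so they have $Qa\ne c$.

Thus $\Lambda$ passes one map with probability at most $s^N3^{-\kappa}\le1/3$. A union bound over $\nu$ and $\Lambda$ gives a failure probability of at most $4^N2^{2sN^2}3^{-q}=o(1)$. ∎

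#### S-1.5.3 The graph and its patterns

Define two-terminal graphs $G_\ell(\nu)$ recursively, starting from a single edge $G_0(\nu)$.

A *cell* of level $\ell$ and label $\mu$ consists of two copies of $G_{\ell-1}(\mu)$ in series. These copies are its *guards*, and their common node receives the *mark* $(\ell,\mu)$.

To obtain $G_\ell(\nu)$, read each conjunction in $\Phi_\nu$ as a series composition and each disjunction as a parallel composition. Read each occurrence of a label $\mu$ as a new cell of level $\ell$ and label $\mu$. The graph $G=G_D(*)$ has size $2^{O(N^{3/2}\log^2N)}$.

For each label $\mu$, draw $B_\mu\subseteq[M]$ by including each element independently with probability $1/N$. With probability $1-o(1)$, both of the following hold.

- **(B1)** The sets of any $sN$ distinct labels leave at most $q$ elements of $[M]$ uncovered.
- **(B2)** The union $B^*$ of the sets of the true labels has between $M/2$ and $3M/4$ elements.

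For (B1), fix $sN$ labels. Each element is uncovered independently with probability at most $e^{-s}\le1/M$. At least $q$ elements are then uncovered with probability at most $1/q!$, and $2^{2sN^2}/q!=o(1)$. Property (B2) follows from Chebyshev's inequality, since $1-(1-1/N)^N\to1-1/e$.

Take $n=4DM$ samples, divided as follows:

- a set $X_0$ of $DM$ samples carries every node;
- $2DM$ samples carry no node;
- the remaining samples form $D$ copies $X_1,\dots,X_D$ of $[M]$.

Besides $X_0$, a node marked $(\ell,\mu)$ is carried by the copy of $B_\mu$ in $X_\ell$. Every pattern has between $n/4$ and $n/2$ samples.

A *crossing* of a two-terminal graph is a simple path in it joining its terminals. By induction on the formula, a crossing of $G_\ell(\nu)$ with $\ell\ge1$ crosses a set of level-$\ell$ cells whose labels satisfy $\Phi_\nu$. Conversely, any satisfying set of labels admits a crossing through cells with those labels. A crossing of a cell visits its marked node and crosses both guards.

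By Lemma 4(a) and induction on the level, $G$ has a crossing whose marks all have true labels. By Lemma 4(b), this crossing has every true label on every level. Let $S$ be its closure. Then $\mathcal I(S)$ consists of $X_0$ and the copy of $B^*$ in each $X_\ell$.

#### S-1.5.4 Structure of the connected subgraphs

For a connected $T$, let $\Lambda_\ell(T)$ be the set of labels of its marked nodes of level $\ell$. Let $\ell(T)$ be the largest $\ell$ such that $T$ contains a marked node of level $\ell$ with a false label, together with another marked node of level at least $\ell$. Put $\ell(T)=0$ if there is no such $\ell$.

**Lemma 5.** *For every connected $T$ and large $N$:*

*(a) $|\Lambda_i(T)|>sN$ whenever $1\le i<\ell(T)$;*

*(b) at most one marked node of $T$ above level $\ell(T)$ has a false label;*

*(c) if $|\mathcal I(T)\,\triangle\,\mathcal I(S)|\le|\mathcal I(S)|/100$, then some $\Lambda_i(T)$ is exactly the set of true labels.*

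**Proof.** We begin with two observations.

First, suppose that $T$ contains the marked node of a level-$\ell$ cell and another marked node of level at least $\ell$. The second node is not interior to that cell. Hence $T$ contains a path from the first node to a terminal of the cell, and so contains a crossing of one of its guards.

Second, if $\nu$ is false, a crossing of $G_\ell(\nu)$ has more than $sN$ labels on each of the levels $1,\dots,\ell$. On level $\ell$, this is Lemma 4(c). Since only $N$ labels are true, one of the cells crossed has a false label, and induction applies to its guards.

These observations prove (a). For (b), if there were two such nodes, the lower of their two levels would contradict the maximality of $\ell(T)$.

For (c), the symmetric difference has at most $n/200=DM/50$ elements. By (a), (B1) and (B2), each level $1\le i<\ell(T)$ contributes at least $M/4-q\ge M/5$ of them. Hence $\ell(T)\le D/10+1$. Each level without a marked node of $T$ contributes at least $M/2$, so there are at most $D/25$ such levels.

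It follows that $T$ has marked nodes on two levels $i<i'$ with $i\ge\ell(T)+2$. By the first observation, $T$ crosses a guard of a level-$i$ cell. By Lemma 4(b), $\Lambda_{i-1}(T)$ has a label at every position. None of its labels is false, because $i-1>\ell(T)$ and $T$ has a marked node on a higher level. ∎

#### S-1.5.5 The effective number of tests is small

Let $T$ be connected and put $\ell=\ell(T)$. If $\ell=0$, let $A=\emptyset$. Otherwise let $A\subseteq X_\ell$ be the union of the sets of $\min(sN,|\Lambda_\ell(T)|)$ labels from $\Lambda_\ell(T)$. Put

$$A'=X_0\ \cup\bigcup_{1\le i<\ell}X_i\ \cup\ \bigcup_{i>\ell}\big(\mathcal I(T)\cap X_i\big).$$

The sets $A$ and $A'$ are disjoint. By Lemma 5(a) and (B1), their union differs from $\mathcal I(T)$ in at most $Dq$ samples. Therefore

$$|U(T)|\le|U(A)|+|U(A')|+Dq.$$

As $T$ varies, $A$ takes $2^{O(sN^2)}$ values, each of size at most $M$. By Lemma 5(b), $A'$ takes at most $(D+1)\,2^{DN}(D4^N+1)=2^{O(DN)}$ values.

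For a fixed nonempty set $B$ and a permuted phenotype, the inequality of Hoeffding [1963] for sampling without replacement gives

$$\mathbb P\big(|U(B)|\ge\tau\big)\le2e^{-2\tau^2/|B|}.$$

By a union bound, with probability $1-o(1)$ all connected $T$ satisfy

$$U(T)^2=O\big(MsN^2+nDN+D^2q^2\big).$$

For a case fraction in $[1/3,2/3]$, every $T$ has $V(T)\ge n/24$. For fixed $\alpha$ and large $N$, we obtain

$$\ln K=\tfrac12z(\mathcal C)^2=O\big(sN^2/D+DN+Ds^2\big)=O\big(N^{3/2}\log N\big).\tag{4}$$

#### S-1.5.6 Realization as a de Bruijn graph

The nodes of a DBG are the $k$-mers of the samples' contigs. Two nodes are adjacent when they overlap in $k-1$ letters.

**Lemma 6.** *Given a connected graph $G$ with $p\ge2$ nodes and nonempty patterns, one can construct in polynomial time contigs whose DBG, for some $k=O(\log p)$, has the same patterns of connected subgraphs as $G$. A connected subgraph of the DBG can be translated in polynomial time into one of $G$ with the same pattern.*

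**Proof.** Give the nodes distinct words $\omega_v\in\{\mathtt A,\mathtt C\}^r$, where $r=\lceil\log p\rceil$. Put $W_v=\mathtt G\,\omega_v\,\mathtt T\,\omega_v$ and $k=2r+2$. Orient the edges arbitrarily.

For each edge $u\to v$, consider the $k$-mers of $W_uW_v$ at offsets $0,\dots,k$. Assign offsets $0,\dots,r+1$ to $u$, and give the contig that they spell to every sample in $\mathcal I(u)$. Assign the remaining offsets to $v$, and give their contig to every sample in $\mathcal I(v)$.

Any $k-1$ consecutive letters include $\mathtt G$ or $\mathtt T$, which determines the offset modulo $k$. Each $k$-mer contains the word of its assigned node, at a place determined by that offset. The assignment is thus well defined, and each $k$-mer has the pattern of its node.

Consider two overlapping $k$-mers, at offsets $j$ and $j+1$ with $0\le j<k$. Their overlap determines $u$ if $j\le r+1$, and determines $v$ if $j\ge r+1$. They are therefore assigned to the same node, except when $j=r+1$. In that case they are assigned to the two ends of an edge.

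The $k$-mers assigned to $v$ are connected through $W_v$, and every edge of $G$ is represented. Hence images and preimages of connected sets are connected and have the same pattern. ∎

#### S-1.5.7 Conclusion

Apply Lemma 6 to $G$, and take $\Gamma=CN^{3/2}\log^2N$ for a large constant $C$. Condition 1 of Theorem 3 follows from the size bound and (4). The pattern $\mathcal I(S)$ is the pattern of a CCS of the DBG. Also $\beta=\sqrt{\Gamma^\gamma/n}=o(1)$, so the phenotype law $\mathbb P_S$ of condition 2 is well defined.

We cannot sample from $\mathbb P_S$ without knowing $a^*$. We instead give the algorithm independent uniform bits, with law $\mathbb P_0$. The likelihood ratio satisfies

$$\mathbb E_0\Big(\frac{d\mathbb P_S}{d\mathbb P_0}\Big)^2=(1+4\beta^2)^{|\mathcal I(S)|}\le e^{2\Gamma^\gamma}.$$

By the Cauchy-Schwarz inequality, an event of probability at least $1/2$ under $\mathbb P_S$ has probability at least $\frac14e^{-2\Gamma^\gamma}$ under $\mathbb P_0$. Thus $O(e^{2\Gamma^\gamma})$ independent runs return a suitable $T$ with constant probability.

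For each subgraph returned and each level, check whether its labels spell a solution of $Qa=c$. By Lemma 5(c), a suitable $T$ yields $a^*$.

Finally, repeat the whole construction $O(N^2)$ times to account for the isolation step, stopping every run at its time bound. Accept only after verifying a solution. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with constant probability. Since $\Gamma=O(m^{3/4}\log^2m)$, the total time is

$$\exp\big(O(\Gamma^\gamma)\big)=\exp\big(m^{3\gamma/4+o(1)}\big).\qquad∎$$
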